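# A randomized mixed algorithm for smooth global optimization that is worst-case optimal at high accuracy, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziadi and Bencherif-Madani showed that their mixed algorithm DRQN needs only finitely many evaluations to reach an $\varepsilon$-minimum of a function with $M$-Lipschitz gradient on a box $D\subset\mathbb R^n$. We determine how many evaluations this task requires in the worst case. Let $V$ be the volume of $D$ divided by that of a ball of radius $2\sqrt{\varepsilon/M}$. Assume $\varepsilon\le M/(4S^2)$, where $S$ is the sum of the reciprocal side lengths of $D$. We give a randomized algorithm that knows neither $M$ nor $\varepsilon$ and reaches an $\varepsilon$-minimum after at most $CV$ function–gradient evaluations on average, with $C$ an absolute constant. Every algorithm needs $V/2$ in the worst case. A deterministic version uses $O(n\ln(2n)V)$ evaluations, which is within a factor $O(\ln(2n))$ of the deterministic optimum. As $\varepsilon\to0$, the worst-case cost of DRQN with fixed parameters is larger by a factor exponential in $n$.

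**Keywords:** Global optimization, Lipschitz gradient, covering method, local search, evaluation complexity.

**AMS Subject Classification 2010:** 90C26, 90C30, 90C60.

## 1 Introduction

Our subject is the problem

$$\min_{x\in D}f(x),\qquad D=\prod_{i=1}^n[l_i,u_i],\qquad w_i=u_i-l_i>0. \tag{P}$$

The objective belongs to the class $\mathcal F_M$ of differentiable, possibly nonconvex functions satisfying

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|\qquad(x,y\in D), \tag{1}$$

and $M>0$ is unknown. An *evaluation* at $x\in D$ returns $f(x)$ and $\nabla f(x)$. For a given algorithm, $N_\varepsilon(f)$ is the index of the first evaluation at a point with $f(x)\le f^*+\varepsilon$, where $f^*=\min_Df$.

Ziadi and Bencherif-Madani [19] proposed the algorithm DRQN, which scans $D$ along increasingly dense curves and starts a quasi-Newton search at each new record. Their main result [19, Theorem 2] says that $N_\varepsilon(f)$ is finite when the algorithm runs without a stopping criterion. It gives no bound on $N_\varepsilon(f)$. Its proof draws no benefit from the local search, and it uses $\nabla f(x^*)=0$, which can fail at a boundary minimizer.

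For fixed $n$, the worst-case complexity of (P) has long been known to be of order $(M/\varepsilon)^{n/2}$, with constants depending on $n$ [8, 9, 15]. To describe this dependence, let $\mu$ be Lebesgue measure, let $\omega_n$ be the volume of the unit ball, and put

$$r=2\sqrt{\varepsilon/M},\qquad V=\frac{\mu(D)}{\omega_nr^n},\qquad S=\sum_{i=1}^n\frac1{w_i}. \tag{2}$$

The classical lower bound hides a well of radius $r$ in a constant function and gives order $V$. The classical upper bound samples a point within distance $r/\sqrt2$ of a minimizer, which takes order $2^{n/2}V$ points even with ideal placement. The explicit bound for the first-order covering method with known $M$ in [16, Proposition 1] is larger still, about $(\sqrt n\operatorname{diam}D)^n(M/\varepsilon)^{n/2}$.

When $f$ itself is Lipschitz, Sukharev [13] reduced the minimax problem to optimal coverings. Instance-dependent bounds for that class are given in [1, 18], with upper and lower constants that differ exponentially in $n$. The methods of [2, 7] adapt to unknown smoothness and can be much faster than the worst case on favourable functions, but their bounds contain constants that depend on the chosen partition. We know of no earlier result that closes the exponential gap for $\mathcal F_M$.

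We close it with a mixed algorithm called MLD (Merged Local Descents), whose only input is $D$. For $\varepsilon\le M/(4S^2)$, with boundary minimizers allowed, we prove the following.

- Randomized MLD satisfies $\mathbb E N_\varepsilon(f)=O(V)$ on $\mathcal F_M$, with an absolute constant. No algorithm does better than $V/2$ in the worst case, even if it knows $M$ and $\varepsilon$.
- Deterministic MLD satisfies $N_\varepsilon(f)=O(n\ln(2n)V)$. Every deterministic algorithm needs $\Omega(nV)$ in the worst case.

For larger $\varepsilon$, the upper bounds hold with an explicit extra factor. All bounds count evaluations only, not arithmetic operations.

Two ideas produce the upper bounds. First, a few gradient steps of prescribed lengths, started at distance $\alpha$ from a minimizer, reduce the guaranteed error from $M\alpha^2/2$ to nearly $M\alpha^2/4$. This removes the factor $2^{n/2}$ at a cost of about $\ln n$ steps per starting point. Second, descents from neighbouring points can be merged by taking random combinations of their displacements. This makes the cost per starting point constant. Sharing local searches among nearby points is the principle of clustering methods [11], but the merging rule used here is different.

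Section 2 fixes the notation. Sections 3 and 4 treat the local descent and the merging procedure. The algorithm is stated in Section 5 and analysed in Section 6. Section 7 compares it with DRQN, and Section 8 lists what remains open.

## 2 Notation and properties of the problem

We write $\|\cdot\|$ and $d(\cdot,\cdot)$ for the Euclidean norm and distance, $e_1,\dots,e_n$ for the coordinate vectors, and $x^*$ for a fixed global minimizer. Condition (1) gives

$$|f(z)-f(x)-\nabla f(x)^T(z-x)|\le\frac M2\|z-x\|^2\qquad(x,z\in D). \tag{3}$$

**Definition 1.** A *face* of $D$ is a product $F=\prod_iF_i$ in which each $F_i$ is $[l_i,u_i]$, $\{l_i\}$ or $\{u_i\}$. The smallest face containing $y\in D$ is denoted by $F(y)$.

The $i$-th partial derivative of $f$ vanishes at $x^*$ whenever $l_i<x_i^*<u_i$. Hence (3) implies

$$f(z)\le f^*+\frac M2\|z-x^*\|^2\qquad(z\in F(x^*)). \tag{4}$$

Let $\vartheta_n\ge1$ be the infimum of the densities of coverings of $\mathbb R^n$ by equal balls. Coxeter, Few and Rogers [3] and Rogers [12] proved, respectively, the bounds

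$$(e^{-3/2}+o(1))\,n\le\vartheta_n\le(1+o(1))\,n\ln n. \tag{5}$$

See [6] for later work. The true order of $\vartheta_n$ appears to be unknown.

Translates of a box $Q$ tile $\mathbb R^n$, so a covering of $Q$ extends periodically to the whole space. Therefore

$$\text{if $N$ balls of radius $r$ cover a box $Q$, then}\quad N\ge\vartheta_n\frac{\mu(Q)}{\omega_nr^n}. \tag{6}$$

## 3 The local search algorithm

Fix a face $F$ and a radius $\rho>0$. A *step* from $x\in F$ with parameter $a>0$ uses $g=\nabla f(x)$ to compute

$$x^+\in\arg\min\{g^Tz:\ z\in F,\ \|z-x\|^2\le a/2\}, \tag{7}$$

and then makes an evaluation at $x^+$. Among several solutions we take the one nearest to $x$.

Minimizing the linearization over a small ball is a known device [4, 10], as is its tendency to approach the solution in convex problems. The midpoint argument in part (a) below is a simple form of the one behind the interpolation inequalities for smooth functions [14].

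**Definition 2.** The step (7) *settles* a point $y\in F$ if

$$\|x-y\|^2\le\rho^2-a\qquad\text{and}\qquad g^Tx^+\le g^T\,\frac{x+y}2 .$$

This condition can be checked without knowing $M$.

**Lemma 1.** *Let $f\in\mathcal F_M$ and $y\in F$.*

*(a) If $F\subset F(x^*)$, $\|y-x^*\|\le\eta$ and the step settles $y$, then $f(x^+)-f^*\le\frac M4(\rho+2\eta)^2$.*

*(b) If $\|x-y\|^2\le\rho^2-a$ and the step does not settle $y$, then $\|x^+-y\|^2\le\rho^2-\frac52a$.*

*Proof.* Put $\bar x=(x+y)/2\in F$ and $\delta=\|x-y\|$.

(a) Applying in turn (3), Definition 2, (3) and (4), we obtain

$$\begin{aligned}
f(x^+)&\le f(x)+g^T(x^+-x)+\frac{Ma}4\\
&\le f(x)+g^T(\bar x-x)+\frac{Ma}4\\
&\le f(\bar x)+\frac{M\delta^2}8+\frac{Ma}4\\
&\le f^*+\frac M2\Big(\frac\delta2+\eta\Big)^2+\frac{M\delta^2}8+\frac{Ma}4\\
&=f^*+\frac M4\big(\delta^2+a+2\delta\eta+2\eta^2\big).
\end{aligned}$$

The claim follows because $\delta^2+a\le\rho^2$.

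(b) Here $g^T\bar x<g^Tx^+$. For $0<t\le1$, the point $x^++t(\bar x-x^+)$ lies in $F$ and has a smaller objective value in (7) than $x^+$. It therefore lies outside the ball in (7). With $v=x^+-x$ and $q=\bar x-x$, this reads

$$\|v+t(q-v)\|^2>a/2\ge\|v\|^2 .$$

Letting $t\to0$ gives $\|v\|^2=a/2$ and $v^Tq\ge\|v\|^2$. Since $y-x=2q$,

$$\|x^+-y\|^2=\delta^2-4v^Tq+\|v\|^2\le\delta^2-\tfrac32a\le\rho^2-\tfrac52a.\qquad\square$$

**Procedure Descent$(z,a,k)$.** Let $x_0$ be the projection of $z\in\mathbb R^n$ onto $F$, and make an evaluation there. For $i=0,\dots,k-1$, obtain $x_{i+1}$ from $x_i$ by a step with parameter $(5/2)^ia$. Return $x_k$.

The procedure makes $k+1$ evaluations. Projection onto $F$ does not increase the distance to a point $y\in F$. Lemma 1(b) therefore gives, for $y\in F$,

$$\|z-y\|^2\le\rho^2-a\quad\Longrightarrow\quad y\text{ is settled, or }\ \|x_k-y\|^2\le\rho^2-(5/2)^ka. \tag{8}$$

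**Corollary 1.** *Let $f\in\mathcal F_M$, $F=F(x^*)$, $\alpha>0$, $\|z-x^*\|\le\alpha$ and $k\ge1$. With $a=\alpha^2/((5/2)^k-1)$, the procedure Descent$(z,a,k)$ evaluates a point $x$ such that*

$$f(x)-f^*\le\frac{M\alpha^2}{4\,(1-(2/5)^k)} .$$

*Proof.* Take $\rho^2=\alpha^2+a=(5/2)^ka$. By (8), either $x_k=x^*$ or $x^*$ is settled. In the second case, apply Lemma 1(a) with $\eta=0$. $\square$

The number of starting points needed varies as $\alpha^{-n}$. To lose only a constant factor in that number, Corollary 1 requires $k$ of order $\ln n$. The next section removes this logarithm.

## 4 Merging the local searches

Put

$$H=\lfloor\log_4(n+2)\rfloor,\qquad\lambda_j=\frac{2^j\rho}{\sqrt{n+2}}\quad(0\le j\le H).$$

Then $H\le n$ and $\rho/2<\lambda_H\le\rho$. We shall handle $2^H$ starting points with $O(2^H)$ evaluations. The region they serve is defined recursively, for a centre $c\in\mathbb R^n$, by

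$$\begin{aligned}
C_0(c)&=\{y\in\mathbb R^n:\ \|y-c\|^2<\rho^2-\lambda_0^2,\ \ |y_i-c_i|<\lambda_i\text{ for }1\le i\le H\},\\
C_j(c)&=C_{j-1}(c-\lambda_je_j)\cup C_{j-1}(c+\lambda_je_j)\qquad(1\le j\le H).
\end{aligned}$$

These sets are open, and $C_j(c)=c+C_j(0)$.

**Lemma 2.** *The union defining $C_j(c)$ is disjoint. Every $y\in C_j(c)$ satisfies $\|y-c\|^2\le\rho^2+4\lambda_j^2$. Moreover,*

$$\mu(C_H(c))\ge\tfrac25\,2^H\omega_n\rho^n .$$

*Proof.* By induction, each $y\in C_j(c)$ satisfies $|y_i-c_i|<\lambda_i$ for $j<i\le H$. The two sets forming $C_j(c)$ thus lie strictly on opposite sides of the hyperplane $y_j=c_j$.

The distance bound is clear for $j=0$. If $y\in C_{j-1}(c')$ with $c'=c\pm\lambda_je_j$, then $|y_j-c'_j|<\lambda_j$. By induction,

$$\|y-c\|^2\le\|y-c'\|^2+3\lambda_j^2\le\rho^2+4\lambda_{j-1}^2+3\lambda_j^2=\rho^2+4\lambda_j^2 .$$

The ball in the definition of $C_0(c)$ has volume $(1+\frac1{n+1})^{-n/2}\omega_n\rho^n\ge e^{-1/2}\omega_n\rho^n$. For $y$ uniform in this ball,

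$$\mathbb E(y_i-c_i)^2=\frac{\rho^2-\lambda_0^2}{n+2}\le\lambda_0^2 .$$

By Chebyshev's inequality, the coordinate conditions remove a fraction at most $\sum_{i\ge1}4^{-i}=1/3$ of the ball. Since $\frac23e^{-1/2}>\frac25$, disjointness gives the volume bound. $\square$

The next lemma replaces four points by two. If one of the four is close to $y$, then one of the two is likely to remain fairly close to $y$. The replacement does not depend on $y$.

**Lemma 3.** *Let $c,z_1,\dots,z_4\in\mathbb R^n$, let $\lambda>0$, and let $m$ be a positive integer. Put $v_i=(z_i-c)/\|z_i-c\|$, with $v_i=0$ if $z_i=c$. For $\gamma\in\{1,\dots,m\}^4$, put*

$$v(\gamma)=\frac1{4m}\sum_{i=1}^4\gamma_iv_i . \tag{9}$$

*Suppose that $y$ satisfies*

$$\|y-c\|^2\le\rho^2+4\lambda^2,\qquad\min_i\|z_i-y\|^2\le\rho^2-(324m^2+5)\lambda^2 . \tag{10}$$

*Then, for all but a fraction at most $1/m$ of the vectors $\gamma$,*

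$$\min_\pm\|c\pm2\lambda v(\gamma)-y\|^2\le\rho^2-\lambda^2 . \tag{11}$$

*Proof.* Put $q=y-c$. Since $\|v(\gamma)\|\le1$, the left side of (11) is at most

$$\|q\|^2-4\lambda|v(\gamma)^Tq|+4\lambda^2 . \tag{12}$$

- First case: $\|q\|^2\le\rho^2-5\lambda^2$. Then (11) holds for every $\gamma$.

- Second case: $\|q\|^2>\rho^2-5\lambda^2$. Let $i$ attain the minimum in (10), and put $t=\|z_i-c\|$. Then
$$2(z_i-c)^Tq=t^2+\|q\|^2-\|z_i-y\|^2>t^2+324m^2\lambda^2\ge36m\lambda t .$$
Hence $t>0$ and $v_i^Tq>18m\lambda$. Fix the other three entries of $\gamma$. Raising $\gamma_i$ by one raises $v(\gamma)^Tq$ by more than $9\lambda/2$. So at most one value of $\gamma_i$ gives $|v(\gamma)^Tq|<9\lambda/4$. For every other value, (12) is at most $\rho^2+4\lambda^2-9\lambda^2+4\lambda^2=\rho^2-\lambda^2$. $\square$

**Procedure Search$(j,c)$.** If $j=0$, return the pair $(c,c)$. Otherwise:

1. Call Search$(j-1,c-\lambda_je_j)$ and Search$(j-1,c+\lambda_je_j)$. Let $z_1,\dots,z_4$ be the points returned.
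2. Replace each $z_i$ by the output of Descent$(z_i,\lambda_{j-1}^2,2j+9)$.
3. Put $m=2^{j+1}$ and choose $\gamma\in\{1,\dots,m\}^4$. Return the pair $c\pm2\lambda_jv(\gamma)$, with $v(\gamma)$ as in (9).

**Procedure Sweep$(F,c,\rho)$.** Using the face $F$ and the radius $\rho$, call Search$(H,c)$. Then run Descent$(z,\lambda_H^2,2)$ for each of the two points $z$ returned.

**Lemma 4.** *A sweep makes at most $56\cdot2^H$ evaluations. Furthermore:*

*(a) If the vectors $\gamma$ are drawn uniformly and independently, each $y\in F\cap C_H(c)$ is settled with probability at least $1/2$.*

*(b) Given a finite set $Y\subset F\cap C_H(c)$, each $\gamma$ can be chosen deterministically, from $Y$ and the data already observed, so that at least half of $Y$ is settled.*

*Proof.* There are $2^{H-j}$ calls of Search at height $j$. The number of evaluations is therefore

$$6+\sum_{j=1}^H2^{H-j}\cdot4(2j+10)=56\cdot2^H-8H-50 .$$

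By Lemma 2, the sets $C_j(c')$ belonging to the calls Search$(j,c')$ partition $C_H(c)$, for each fixed $j$. Each $y\in F\cap C_H(c)$ thus belongs to exactly one call at each height, and these calls form a chain. Say that $y$ is *lost* at height $j\ge1$ if, in step 3 of its call, (10) holds and (11) fails, with $\lambda=\lambda_j$ and $m=2^{j+1}$.

We claim that a point $y$ which is never lost is settled. Suppose it is not settled. We show by induction that its call at height $j$ returns a point $z$ with

$$\|z-y\|^2\le\rho^2-\lambda_j^2 . \tag{13}$$

For $j=0$ this follows from the definition of $C_0$. Assume it holds at height $j-1$. By (8), after step 2 at height $j$ some $z_i$ satisfies

$$\|z_i-y\|^2\le\rho^2-\tfrac14(5/2)^{2j+9}\lambda_j^2\le\rho^2-(324\cdot4^{j+1}+5)\lambda_j^2 .$$

For the last inequality, note that $\frac14(5/2)^{11}>5960>5189=324\cdot16+5$. When $j$ increases by one, the first coefficient is multiplied by $25/4$ and the second by less than $4$.

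Together with Lemma 2, this gives (10). Since $y$ is not lost, (11) holds, and this is (13). Finally, (13) for $j=H$ and (8) show that one of the last two descents ends at squared distance at most $\rho^2-\frac{25}4\lambda_H^2<0$ from $y$. This contradiction proves the claim.

(a) By Lemma 3, given all that precedes the choice of $\gamma$, the point $y$ is lost at height $j$ with probability at most $2^{-j-1}$. These probabilities sum to at most $1/2$.

(b) In the call Search$(j,c')$, choose $\gamma$ to minimize the number of points of $Y\cap C_j(c')$ lost there. By Lemma 3 and averaging, this number is at most $2^{-j-1}|Y\cap C_j(c')|$. Summing over all calls shows that at most $|Y|/2$ points are lost. $\square$

## 5 The proposed MLD algorithm

### 5.1 Algorithm description

It remains to choose the face, centre and radius of each sweep. For $\rho>0$ define

$$U(\rho)=\frac{\mu(D)}{\omega_n\rho^n}\exp\big(10(\rho S)^{2/3}\big),\qquad p(\rho)=\frac{2^H}{5U(\rho)},\qquad b=2\Big(\frac{\rho^2}S\Big)^{1/3}.$$

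Let $\nu_\rho$ be the law on pairs $(F,c)$ with density

$$\frac{\exp(-\pi\,d(c,F)^2/b^2)}{\prod_{i=1}^n(w_i+3b)} \tag{14}$$

with respect to counting measure on faces and Lebesgue measure on $\mathbb R^n$. The Gaussian weight comes from Hadwiger's formula for the Wills functional [5].

The density factors over the coordinates. The integral of $\exp(-\pi d(t,F_i)^2/b^2)$ over $t\in\mathbb R$ is $w_i+b$ when $F_i$ is the interval, and $b$ when it is an endpoint. Hence (14) has total mass one, and the pairs $(F_i,c_i)$ can be sampled independently.

**Lemma 5.** *For every $y\in D$,*

$$\nu_\rho\{(F,c):\ F=F(y),\ y\in C_H(c)\}\ge2p(\rho).$$

*In particular, $p(\rho)\le1/2$.*

*Proof.* The admissible centres form the set $y-C_H(0)$. By Lemma 2, its volume is at least $\frac25 2^H\omega_n\rho^n$, and on it $d(c,F(y))^2\le\|c-y\|^2\le5\rho^2$. Also, $\prod_i(w_i+3b)\le\mu(D)e^{3bS}$. On this set the density (14) is therefore at least

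$$\frac1{\mu(D)}\exp\Big(-\frac{5\pi\rho^2}{b^2}-3bS\Big)=\frac1{\mu(D)}\exp\Big(-\Big(\frac{5\pi}4+6\Big)(\rho S)^{2/3}\Big).$$

The result follows from $5\pi/4+6<10$. $\square$

The function $U$ has its global minimum at $\rho_0=(3n/20)^{3/2}/S$, and it decreases strictly from $+\infty$ on $(0,\rho_0]$. Define the radius $\rho_s\in(0,\rho_0]$ of stage $s$ by

$$U(\rho_s)=2^sU(\rho_0),\qquad s=0,1,2,\dots$$

Thus the work doubles from one stage to the next. For any $t>0$,

$$\text{the first index $s$ with $\rho_s\le t$ satisfies}\quad U(\rho_s)\le2U(t). \tag{15}$$

For $s=0$ this holds because $\rho_0$ minimizes $U$. For $s\ge1$ it holds because $t<\rho_{s-1}\le\rho_0$.

### 5.2 The MLD algorithm

Both versions take $D$ as their only input and keep the best point evaluated so far.

**Algorithm 1 (randomized MLD).** For $s=0,1,2,\dots$, put $\rho=\rho_s$ and repeat the following $\lceil2/p(\rho)\rceil$ times, independently:

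1. Draw $(F,c)$ from $\nu_\rho$.
2. Run Sweep$(F,c,\rho)$ with uniformly random vectors $\gamma$.

**Algorithm 2 (deterministic MLD).** For $s=0,1,2,\dots$, put $\rho=\rho_s$ and $h=\rho n^{-3/2}$, and do the following:

1. Divide each $[l_i,u_i]$ into $\lceil w_i/h\rceil$ equal parts. Let $G$ be the resulting product grid, endpoints included. Set $Y=G$.
2. While $|Y|>U(\rho)$:
   - choose $(F,c)$ such that $Y'=\{y\in Y:F(y)=F,\ y\in C_H(c)\}$ has at least $2p(\rho)|Y|$ points;
   - run Sweep$(F,c,\rho)$, choosing the vectors $\gamma$ for $Y'$ as in Lemma 4(b);
   - delete from $Y$ the settled points of $Y'$.
3. Make an evaluation at each remaining point of $Y$.

**Remark 1.** The pair required in step 2 exists by Lemma 5 and averaging over $Y$. Since $C_H(0)$ is open, it can be found by enumerating faces and rational centres. This uses no evaluations, but the arithmetic and storage costs are large. Algorithm 1 needs neither the grid nor this enumeration.

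## 6 Convergence and optimality of the MLD algorithm

**Theorem 1.** *Let $n\ge1$ and $M,\varepsilon>0$. Let $r,V,S$ be given by (2), and put $\kappa=\exp(10(rS)^{2/3})$.*

*(A) For every $f\in\mathcal F_M$, Algorithm 1 satisfies*
$$\mathbb E\,N_\varepsilon(f)\le3400\,\kappa V .$$

*(B) For every $f\in\mathcal F_M$, Algorithm 2 satisfies*
$$N_\varepsilon(f)\le6800\,\kappa\,n\ln(2n)\,V .$$

*(C) Every randomized algorithm, even one that knows $M$ and $\varepsilon$, satisfies*
$$\sup_{f\in\mathcal F_M}\mathbb E\,N_\varepsilon(f)\ge V/2 .$$
*Every deterministic algorithm satisfies $\sup_{f\in\mathcal F_M}N_\varepsilon(f)\ge\vartheta_nV$.*

*In particular, if $\varepsilon\le M/(4S^2)$, then $\kappa\le e^{10}$. In this range, Algorithm 1 is worst-case optimal up to an absolute constant, and Algorithm 2 is worst-case optimal among deterministic algorithms up to a factor $O(\ln(2n))$.*

*Proof.* Write $U_s=U(\rho_s)$ and $p_s=p(\rho_s)$, and note that $U(r)=\kappa V$. By Lemma 4, a sweep at stage $s$ costs at most $56\cdot2^H=280\,p_sU_s$ evaluations.

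**(A)** Since $p_s\le1/2$, stage $s$ has at most $5/(2p_s)$ sweeps. It therefore costs at most $700U_s$ evaluations.

Let $s^*$ be the first index with $\rho_{s^*}\le r$, and let $s\ge s^*$. By Lemmas 5 and 4(a), a sweep at stage $s$ has probability at least $p_s$ of using the face $F(x^*)$ and settling $x^*$. When this happens, Lemma 1(a) with $\eta=0$ gives an evaluated point with error at most

$$M\rho_s^2/4\le Mr^2/4=\varepsilon .$$

The sweeps are independent, so stage $s$ fails to produce such a point with probability at most $(1-p_s)^{2/p_s}\le e^{-2}$. Hence stage $s^*+i$ begins without an earlier success with probability at most $e^{-2i}$. By (15),

$$\mathbb E\,N_\varepsilon(f)\le700\,U_{s^*}\Big(2+\sum_{i\ge1}(2e^{-2})^i\Big)\le1700\,U_{s^*}\le3400\,U(r).$$

**(B)** We first bound the error at the end of stage $s$. Round each coordinate of $x^*$ to a nearest grid value. The resulting point $y\in G$ satisfies

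$$\|y-x^*\|\le\frac{\sqrt n\,h}2=\frac{\rho_s}{2n}.$$

Coordinates equal to $l_i$ or $u_i$ are unchanged, so $F(y)\subset F(x^*)$. During the stage, $y$ is either settled by a sweep on $F(y)$ or evaluated directly. By Lemma 1(a) in the first case and (4) in the second, some evaluated point $x$ satisfies

$$f(x)-f^*\le\frac M4\Big(1+\frac1n\Big)^2\rho_s^2 . \tag{16}$$

Next we bound the cost of the stage. The inequality $\ln(1+t)\le t^{2/3}$ for $t\ge0$ and Hölder's inequality give

$$\sum_i\ln\Big(1+\frac{2h}{w_i}\Big)\le n^{1/3}(2hS)^{2/3}\le10(\rho_sS)^{2/3}.$$

Since $\omega_n\le2^n$, it follows that

$$|G|\le\frac{\mu(D)}{h^n}\prod_i\Big(1+\frac{2h}{w_i}\Big)\le\omega_nn^{3n/2}U_s\le(2n)^{3n/2}U_s .$$

By Lemma 4(b), each sweep multiplies $|Y|$ by at most $1-p_s\le e^{-p_s}$. The loop thus ends after at most $\lceil\frac32n\ln(2n)/p_s\rceil$ sweeps. Using $p_s\le1/2$ again, the stage costs at most

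$$280\,U_s\big(\tfrac32n\ln(2n)+\tfrac12\big)+U_s\le624\,n\ln(2n)\,U_s .$$

Now put $t=r/(1+1/n)$, so that $U(t)\le eU(r)$. By (16), accuracy $\varepsilon$ is reached by the end of the first stage with $\rho_s\le t$. Summing the stage costs and using (15), we obtain

$$N_\varepsilon(f)\le2\cdot624\,n\ln(2n)\cdot2eU(r)\le6800\,n\ln(2n)\,U(r).$$

**(C)** This is the classical hidden-well argument [8, 9, 15], with its constant made explicit. For $R>r$ and $c\in D$, put $f_c(x)=M\psi(\|x-c\|)$, where

$$\psi(t)=\begin{cases}t^2/2-R^2/4,&0\le t\le R/2,\\ -(R-t)^2/2,&R/2\le t\le R,\\ 0,&t\ge R.\end{cases}$$

The function $f_c$ is continuously differentiable on $\mathbb R^n$. Off two spheres, the eigenvalues of its Hessian are among $M\psi''(t)$ and $M\psi'(t)/t$, with $t=\|x-c\|$, and these lie in $[-M,M]$. Hence $f_c\in\mathcal F_M$. Its minimum is $-MR^2/4<-\varepsilon$.

Fix the random choices of the algorithm, and let $x_1,x_2,\dots$ be its evaluation points on the zero function. Suppose $x_1,\dots,x_k$ are all farther than $R$ from $c$. Then the run on $f_c$ has the same first $k$ points, all with value zero, and so $N_\varepsilon(f_c)>k$.

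Take $c$ uniform in $D$ and put $V_R=\mu(D)/(\omega_nR^n)$. A union bound gives $\mathbb P(N_\varepsilon(f_c)>k)\ge1-k/V_R$. Therefore

$$\sup_{f\in\mathcal F_M}\mathbb E\,N_\varepsilon(f)\ge\sum_{k\ge0}\max\{0,\,1-k/V_R\}\ge V_R/2 .$$

Letting $R\downarrow r$ proves the first bound.

For a deterministic algorithm, suppose $N=\sup_{f\in\mathcal F_M}N_\varepsilon(f)$ is finite. Then

$$\text{the closed balls of radius $r$ about $x_1,\dots,x_N$ cover $D$.} \tag{17}$$

Otherwise some $c\in D$ and $R>r$ would give $N_\varepsilon(f_c)>N$. Now (6) yields $N\ge\vartheta_nV$.

The last assertion of the theorem follows from (A), (B), (C) and (5). $\square$

**Remark 2.** For a cube of side $w$, the condition $\varepsilon\le M/(4S^2)$ reads $\varepsilon\le Mw^2/(4n^2)$. For such a cube and any $\varepsilon$,

$$\kappa^{1/n}=\exp\Big(10\Big(\frac{4\varepsilon}{M(\operatorname{diam}D)^2}\Big)^{1/3}\Big).$$

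So, as $n\to\infty$, the upper and lower bounds agree up to a factor $e^{o(n)}$ whenever $\varepsilon=o(M(\operatorname{diam}D)^2)$.

**Remark 3.** Like the theorem of [19], Theorem 1 concerns the moment at which accuracy $\varepsilon$ is reached. If an upper bound for $M$ is available, (16) also gives Algorithm 2 a rigorous stopping rule. If a gradient is charged as $n$ function values, as in the experiments of [19], the upper bounds are multiplied by at most $n+1$.

## 7 Comparison with the DRQN algorithm

We now show that the bounds of Theorem 1 cannot be obtained from a finer analysis of DRQN. Consider [19, Algorithm 1] with the curves of [19, Example 1] and no stopping criterion. Its $j$-th curve has coordinates

$$\frac{u_i+l_i}2-\frac{w_i}2\cos(\theta_it),\qquad0\le t\le\pi/\theta_n .$$

Here $\theta_1=1$, each $\theta_i$ is a positive constant times $\alpha_j^{i-1}$, and $\alpha_j=\xi^{1-j}\sqrt{\varepsilon/M_1}$.

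**Theorem 2.** *Fix $n\ge2$, $D$, $M$ and the parameters $L_1,M_1>0$ and $\xi>1$ of DRQN. Then DRQN satisfies*

$$\liminf_{\varepsilon\to0}\ \frac1V\sup_{f\in\mathcal F_M}N_\varepsilon(f)\ge\Big(\frac\pi2\Big)^{n-1}\vartheta_n .$$

*Proof.* On the zero function, DRQN never calls its local search. After evaluating the corners $l$ and $u$, it samples the $j$-th curve at the parameters

$$t_k=(2k-1)\tau_j<\pi/\theta_n,\qquad\tau_j=\sqrt{\varepsilon/\mathscr M_j}.$$

For fixed $j$, the constant $\mathscr M_j$ of [19] tends to $\xi^{j-1}(M_1w_1^2/4+L_1w_1/2)$ as $\varepsilon\to0$. The number of points on curve $j$ is therefore asymptotic to $K\xi^{(j-1)(n-1/2)}\varepsilon^{-n/2}$, with $K>0$ independent of $j$.

Put $N=\sup_{f\in\mathcal F_M}N_\varepsilon(f)$. It suffices to consider a sequence $\varepsilon\to0$ along which $N/V$ has a finite limit. By Theorem 1(C), $N$ then has exact order $\varepsilon^{-n/2}$. Hence the first $N$ points involve only a bounded number of curves.

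Fix a nonzero $m\in\mathbb Z^{n-1}$. On any one of these curves put $\beta=\sum_{i<n}m_i\theta_i$. The first nonzero term dominates, so for small $\varepsilon$ we have $c_1\varepsilon^{(n-2)/2}\le|\beta|\le c_2$, with constants $c_1,c_2>0$. Every partial sum of the geometric series $\sum_k\exp(\mathrm i\beta t_k)$ thus has modulus at most

$$\frac1{|\sin(\beta\tau_j)|}=O(\varepsilon^{-(n-1)/2})=o(N).$$

By Weyl's criterion [17], the angle vectors $(\theta_1t_k,\dots,\theta_{n-1}t_k)$ of the first $N$ points, the two corners apart, become uniformly distributed modulo $2\pi$.

For $0<\delta<1$, let $D_\delta$ be obtained from $D$ by shrinking its first $n-1$ sides about their midpoints by the factor $\delta$. The number of the first $N$ points that lie in $D_\delta$ is

$$\Big(\big(\tfrac2\pi\arcsin\delta\big)^{n-1}+o(1)\Big)N .$$

Let $0<\delta'<\delta$. By (17), the balls of radius $r$ about these points cover $D_{\delta'}$ once $\varepsilon$ is small. By (6), their number is at least $\vartheta_n(\delta')^{n-1}V$. Consequently,

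$$\lim\frac NV\ge\vartheta_n\Big(\frac{\pi\delta'}{2\arcsin\delta}\Big)^{n-1}.$$

Let $\delta'\uparrow\delta$ and then $\delta\downarrow0$. $\square$

Since $\kappa\to1$ as $\varepsilon\to0$, the worst-case costs in this limit compare as follows. All implied constants are absolute.

| Method | Evaluations divided by $V$ |
|---|---|
| DRQN with fixed parameters | $\Omega(n(\pi/2)^n)$ |
| Evaluation on a covering of radius $\sqrt{2\varepsilon/M}$ | $\Omega(n\,2^{n/2})$ |
| Deterministic MLD | $O(n\ln(2n))$ |
| Any deterministic algorithm | $\Omega(n)$ |
| Randomized MLD, in expectation | $O(1)$ |
| Any randomized algorithm, in expectation | at least $1/2$ |

## 8 Conclusions and future research

For $\varepsilon\le M/(4S^2)$, the worst-case expected number of evaluations needed to solve (P) is

$$\Theta\Big(\frac{\mu(D)}{\omega_n}\Big(\frac M{4\varepsilon}\Big)^{n/2}\Big),$$

with constants independent of $n$, $D$, $M$ and $\varepsilon$. This order is attained without knowledge of $M$ or $\varepsilon$. The local search is what saves the factor $2^{n/2}$ over the classical sampling bound.

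In the deterministic case a gap of order $\ln n$ remains. By Theorem 1(C), an upper bound $o(n\ln n)V$ would imply $\vartheta_n=o(n\ln n)$, improving the order of Rogers' bound for balls.

The constants in Theorem 1 are large and have not been optimized, so the proved gain appears only in high dimension. We have made no numerical experiments. It would be useful to combine the merged descents with rules that discard regions where $f$ is large, so that favourable functions are also solved quickly.

## References

[1] F. Bachoc, T. Cesari, S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, Adv. Neural Inf. Process. Syst. **34** (2021).

[2] P.L. Bartlett, V. Gabillon, M. Valko, *A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption*, Proc. Algorithmic Learning Theory, 2019.

[3] H.S.M. Coxeter, L. Few, C.A. Rogers, *Covering space with equal spheres*, Mathematika **6** (1959) 147–157.

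[4] D. Garber, E. Hazan, *A linearly convergent conditional gradient algorithm with applications to online and stochastic optimization*, arXiv:1301.4666, 2013.

[5] H. Hadwiger, *Das Wills'sche Funktional*, Monatsh. Math. **79** (1975) 213–221.

[6] H. Li, X. Liu, *Nearly sharp bounds for lattice coverings by convex bodies*, arXiv:2607.28429, 2026.

[7] R. Munos, *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, Adv. Neural Inf. Process. Syst. **24** (2011).

[8] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[9] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.

[10] P. Richtárik, K. Gruntkowska, H. Li, *Broximal gradient descent: a projection-free sister of projected gradient descent*, arXiv:2605.08850, 2026.

[11] A.H.G. Rinnooy Kan, G.T. Timmer, *Stochastic global optimization methods. Part I: Clustering methods*, Math. Program. **39** (1987) 27–56.

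[12] C.A. Rogers, *A note on coverings*, Mathematika **4** (1957) 1–6.

[13] A.G. Sukharev, *Optimal strategies of the search for an extremum*, USSR Comput. Math. Math. Phys. **11**(4) (1971) 119–137.

[14] A.B. Taylor, J.M. Hendrickx, F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim. **27** (2017) 1283–1313.

[15] S.A. Vavasis, *Complexity issues in global optimization: a survey*, in: Handbook of Global Optimization, Kluwer, 1995, 27–41.

[16] A.P. Vinod, A. Israel, U. Topcu, *Constrained, global optimization of functions with Lipschitz continuous gradients*, arXiv:2011.08997, 2020.

[17] H. Weyl, *Über die Gleichverteilung von Zahlen mod. Eins*, Math. Ann. **77** (1916) 313–352.

[18] R. Zhao, *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986, 2026.

[19] R. Ziadi, A. Bencherif-Madani, *A mixed algorithm for smooth global optimization*, J. Math. Model. **11** (2023) 207–228.
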